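# Cautious and Non-U-Shaped Learning Can Require Arbitrarily Slow Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doskoč and Kötzing showed that every set-driven behaviourally correct learner can be made non-U-shaped, cautious and semantically conservative. We prove that this normal form admits no computable bound on the running time of the conjectured programs. There is a class that a set-driven learner learns with polynomial-time conjectures, while every non-U-shaped or cautious learner for it, even with full information, is arbitrarily slow: for each computable bound there is a target on which all its correct conjectures exceed the bound almost everywhere.

We then determine the set-driven, partially set-driven and Gold-style maps for learners whose conjectures eventually list the target up to $x$ in time polynomial in $x$. Each map has five levels. Finally, we consider polynomial-time set-driven learners for which one polynomial bounds almost all conjectures on each text. For these learners the original three-level map is restored if and only if a p-optimal propositional proof system exists.

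**Keywords:** Language Learning in the Limit · Behaviourally Correct Learning · Lower Bounds · Optimal Proof Systems.

## 1 Introduction

**Motivation** In Gold's model [14], a computable learner reads the elements of a language and conjectures programs that enumerate it. The learner is *behaviourally correct* if almost all its conjectures are right. Doskoč and Kötzing [11] completed the *maps* that compare the usual restrictions on such learners. They show that monotone learning implies non-U-shaped learning. They also show that for set-driven learners all their restrictions except monotonicity and strong monotonicity come for free, see Figure 1(a). The explanatory counterpart of this collapse is due to Kinber and Stephan [15] and to Kötzing and Palenta [16].

These proofs move the work into the conjectures. Before a conjecture enumerates an element, it runs a *forward search* through what the original learner would do on further data. The conjecture is what a user of the learner eventually runs, so we ask whether its speed can be preserved.

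Bounds on the learner's update time do not address this, since a learner can postpone work [19] or hand it to its conjecture. The closest earlier work we know is by Case, Chen, Jain, Merkle and Royer [6]. They show for function learning that slightly enlarging the class to be learned can force suboptimal programs. In our results the class is fixed, and the slowdown is caused by the restriction.

**Our Contribution** Call a program *polynomial* if it enumerates its elements up to $x$ in time polynomial in $x$. Our main result, Theorem 2, is an unconditional lower bound. One class has a set-driven learner with polynomial conjectures, but forces every non-U-shaped or target-cautious learner to exceed any given computable bound on some target. Thus neither Lemma 1 nor Theorem 2 of [11] holds with a computable bound on the slowdown.

We next determine which relations of [11] survive when almost all conjectures must be polynomial. The five cautious and conservative restrictions remain equivalent (Theorem 3), and monotone learning still implies non-U-shaped learning (Theorems 5 and 6). For all three modes of presentation the map is Figure 1(b).

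In Theorem 2, each conjecture has its own polynomial. Suppose instead that the learner is set-driven and runs in polynomial time, and that one polynomial in $x$ and the largest datum serves almost all conjectures on a text. Then U-shapes can always be avoided (Theorem 11). Cautiousness, however, can always be achieved if and only if the tautologies have a p-optimal proof system (Theorem 10). The existence of such a system is a question of Krajíček and Pudlák [17] that is still open [12] and is conjectured to have a negative answer.

```
     (a)                (b)               (c)

                         T
 T = NU = C              |               T = NU
     |                   NU              /    \
    Mon                 /  \            C     Mon
     |                 C   Mon           \    /
    SMon                \  /              SMon
                        SMon
```

*Fig. 1: Lines are proper inclusions, read upwards. C stands for each of* $\mathbf{Caut_{Tar}}$, **Caut**, **WMon**, **SemConv** *and* **SemWb**. *(a) The set-driven map of [11]. (b) The set-driven, partially set-driven and Gold-style maps with polynomial conjectures. The uniform set-driven map is (a) if a p-optimal proof system exists, and (c) otherwise.*

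**Future Work** Decisive learners are non-U-shaped, so Theorem 2 applies to them, but we do not determine their exact place in these maps. We also study uniform bounds only for set-driven learners.

**Structure of the Work** Section 2 gives the definitions. Section 3 proves the lower bound and derives the set-driven map. Section 4 treats the other two modes of presentation, and Section 5 treats uniform bounds.

## 2 Preliminaries

### 2.1 Mathematical Notation

Let $[x]=\{0,\dots,x\}$, and let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function. For finite $D\subseteq\mathbb N$ let $\|D\|=\max(D\cup\{0\})$. Data are written in unary, so $D$ has length polynomially related to $\|D\|$.

The symbol $\#$ denotes the absence of a datum, and $\mathrm{content}(\sigma)$ is the set of numbers in a sequence $\sigma$. We write $X_\#^*$ for the finite sequences over $X\cup\{\#\}$, and $X_\#^{\le t}$ for those of length at most $t$. Fix a computable list $\rho_0,\rho_1,\dots$ of $\mathbb N_\#^*$.

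Let $\varphi_e$ be the $e$-th partial computable function. Let $W_e$ be the set enumerated by the $e$-th Turing machine, and $W_e^t$ the part enumerated within $t$ steps. Simulating a program and inserting data into a program have polynomial overhead. To *list* a decidable set is to test $0,1,2,\dots$ in turn and enumerate the members. We define
$$\mathrm{time}_e(x)=\min\{t\mid W_e\cap[x]\subseteq W_e^t\}.$$
This function is non-decreasing. The program $e$ is *polynomial* if $\mathrm{time}_e$ is bounded by a polynomial. In particular, every program for a finite set is polynomial.

### 2.2 Language Learning in the Limit

A *text* for $L$ is an infinite sequence $T$ with content $L$. Its prefix of length $n$ is $T[n]$, and we put $D_n=\mathrm{content}(T[n])$. A learner is a partial computable function $h$. Its $n$-th conjecture $p(n)$ is

- $h(T[n])$ if it is Gold-style (**G**),
- $h(D_n,n)$ if it is partially set-driven (**Psd**),
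- $h(D_n)$ if it is set-driven (**Sd**).

Each mode is a special case of the preceding one. In constructions, an undefined conjecture enumerates nothing.

Write $V_n=W_{p(n)}$. Behaviourally correct learning (**Bc**) requires that $p$ is total and $V_n=L$ for almost all $n$. The restrictions of [11] require the following for all $i\le j\le k$.

| Restriction | Requirement |
|---|---|
| **T** | none |
| **NU** (non-U-shaped) | $V_i=V_k=L\Rightarrow V_j=L$ |
| **Cons** (consistent) | $D_i\subseteq V_i$ |
| **SMon** (strongly monotone) | $V_i\subseteq V_j$ |
| **Mon** (monotone) | $V_i\cap L\subseteq V_j$ |
| $\mathbf{Caut_{Tar}}$ (target-cautious) | not $L\subsetneq V_i$ |
| **Caut** (cautious) | not $V_j\subsetneq V_i$ |
| **WMon** (weakly monotone) | $D_j\subseteq V_i\Rightarrow V_i\subseteq V_j$ |
| **SemConv** (semantically conservative) | $D_j\subseteq V_i\Rightarrow V_i=V_j$ |
| **SemWb** (semantically witness-based) | $V_i\ne V_j\Rightarrow (D_k\cap V_k)\setminus V_i\neq\emptyset$ |

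We call the last five the *cautious restrictions*. Together, **Cons** and **SemConv** imply all five, as well as **NU**. Conversely, under **Bc** each of the five implies $\mathbf{Caut_{Tar}}$, because none permits a learner to pass from a proper superset of $L$ to $L$.

We add two restrictions on speed:
$$\begin{aligned}
\mathbf{Poly}&:\quad p(n)\text{ is polynomial for almost all }n;\\
\mathbf{UPoly}&:\quad \exists k\ \forall^\infty n\ \forall x\colon\ \mathrm{time}_{p(n)}(x)\le(x+\|D_n\|+2)^k.
\end{aligned}$$

A learner of mode $\beta$ $\mathbf{Txt}\beta\delta\mathbf{Bc}$-*learns* a class $\mathcal L$ if $\delta$ and **Bc** hold on all texts for members of $\mathcal L$. Juxtaposition of restrictions means conjunction. We write $\mathrm P_\beta(\delta)$ for the collection of $\mathbf{Txt}\beta\delta\mathbf{PolyBc}$-learnable classes. We write $\mathrm U(\delta)$ for the collection of classes that are $\mathbf{TxtSd}\delta\mathbf{UPolyBc}$-learned by a polynomial-time learner. Then
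$$\mathrm U(\delta)\subseteq\mathrm P_{\mathbf{Sd}}(\delta)\subseteq\mathrm P_{\mathbf{Psd}}(\delta)\subseteq\mathrm P_{\mathbf G}(\delta).$$

### 2.3 Locking Sequences

We use the locking argument of Blum and Blum [3] in the following form.

**Lemma 1.** *Let $Q_0\subseteq Q_1\subseteq\cdots$ be sets of finite sequences. Suppose that for every text for $L$, some $Q_k$ contains almost all its prefixes. Then there are $k$ and $\sigma\in L_\#^*$ with $\sigma\tau\in Q_k$ for all $\tau\in L_\#^*$.*

*Proof.* Otherwise we build a text for $L$ in rounds. Round $k$ appends $k$ if $k\in L$, and $\#$ if not. It then extends the sequence within $L_\#^*$ to one outside $Q_k$. For every $k$, the resulting text has infinitely many prefixes outside $Q_k$, a contradiction. □

Hence a **PolyBc**-learner for $L$ has a *fast locking sequence*: some $\sigma\in L_\#^*$ such that the conjecture on every $\sigma\tau$ with $\tau\in L_\#^*$ is a polynomial program for $L$.

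## 3 Set-Driven Map

We begin with the lower bound. Forcing a U-shape by means of two nested targets is a known device [2,4,13]. Without time bounds it cannot succeed on a set-driven class, by [11]. Our construction applies it only to conjectures that have been observed to be fast. It stops the growth of the target until such a conjecture has made itself incorrect.

**Theorem 2.** *There are classes $\mathcal M\subseteq\mathcal N$ with $\mathcal N\in\mathrm P_{\mathbf{Sd}}(\mathbf T)$ and $\mathcal M\in\mathrm P_{\mathbf{Sd}}(\mathbf{Mon})$ that have the following property. Let $g$ be a $\mathbf{TxtGNUBc}$-learner for $\mathcal N$ or a $\mathbf{TxtGCaut_{Tar}Bc}$-learner for $\mathcal M$. Let $b$ be total and computable. Then there is an infinite $L\in\mathcal M$ such that, for every $\sigma\in L_\#^*$ with $W_{g(\sigma)}=L$,*
$$\mathrm{time}_{g(\sigma)}(x)>b(x)\quad\text{for almost all }x.$$

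*Proof.* For each $e=\langle u,v\rangle$ we run a procedure in elementary steps $s=0,1,2,\dots$. At step $s$ the number $\langle e,s\rangle$ is put into a set $X_e$, unless the procedure is *frozen*. The procedure can read the list of numbers put in so far. Let $x_0<x_1<\cdots$ be the elements of $X_e$, and let $S_n=\{x_0,\dots,x_n\}$.

The procedure works in stages $n=0,1,2,\dots$, and is frozen only where stated. Stage $n$ is as follows.

1. Idle for three steps, which ensures that $x_{n+2}$ exists. Compute $B_n=\max\{\varphi_v(x)\mid x\le x_{n+2}\}$.
2. Consider in turn each $\sigma\in\{\rho_0,\dots,\rho_n\}$ such that $\mathrm{content}(\sigma)\subseteq S_n$, the computation $\varphi_u(\sigma)$ halts within $n$ steps, and
$$S_{n+1}\subseteq W^{B_n}_{\varphi_u(\sigma)}.\tag{1}$$
For each such $\sigma$, freeze and search for some $z\in W_{\varphi_u(\sigma)}$ that has not been put into $X_e$. If one is found, idle until the step number exceeds $z$, and then unfreeze.

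A stage may fail to end, because $B_n$ is undefined or because a search fails. In every case $X_e\cap[x]$ is determined by steps $0,\dots,x$. So $X_e$ is decidable uniformly in $e$, and it can be listed in polynomial time.

*The classes.* If all stages for $e$ end, put the infinite set $X_e$ into $\mathcal M$ and $\mathcal N$. If stage $n$ begins and never ends, put $S_n$ into $\mathcal M$, and put all finite $F$ with $S_n\subseteq F\subseteq X_e$ into $\mathcal N$.

*A fast learner.* The program $h(D)$ first enumerates $D$. If $D$ is a non-empty subset of some column $\{\langle e,s\rangle\mid s\in\mathbb N\}$, it determines the finitely many $n$ for which $S_n$ exists and $S_n\subseteq D$. It waits until all these stages have ended, and then lists $X_e$. The waiting time depends only on $D$, so every conjecture of $h$ is polynomial.

If all stages end, then $W_{h(D)}=X_e$ for every non-empty finite $D\subseteq X_e$. If stage $n$ begins and never ends, then $W_{h(F)}=F$ for all finite $F$ with $S_n\subseteq F\subseteq X_e$, while $W_{h(D)}=X_e\supseteq S_n$ for all non-empty $D\subsetneq S_n$. Also $W_{h(\emptyset)}=\emptyset$. Hence $h$ learns $\mathcal N$ and is monotone on $\mathcal M$.

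*The lower bound.* Let $g=\varphi_u$, $b=\varphi_v$ and $e=\langle u,v\rangle$. Suppose that some stage $n$ begins and never ends. Since $b$ is total, the procedure stays frozen on some $\sigma$. Then $X_e$ is finite, and $F=W_{g(\sigma)}$ satisfies
$$\mathrm{content}(\sigma)\subseteq S_n\subsetneq S_{n+1}\subseteq F\subseteq X_e.$$
As $S_n\in\mathcal M$, the learner $g$ is not target-cautious on $\mathcal M$. So $g$ is a non-U-shaped learner for $\mathcal N$, which contains both $S_n$ and $F$. Extend $\sigma$ with data from $S_n$ until $g$ conjectures $S_n$, and then continue to a text for $F$. On this text $g$ conjectures $F$, later $S_n$, and later $F$ again. This is a contradiction.

Thus all stages end, and $L=X_e$ is an infinite member of $\mathcal M$. Whenever a sequence $\sigma$ causes a freeze, the number $z$ found for it stays outside $X_e$, because every number added later exceeds $z$. So a sequence $\sigma\in L_\#^*$ with $W_{g(\sigma)}=L$ never causes a freeze.

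For all large $n$, such a $\sigma$ meets every condition of item 2 other than (1). Hence (1) fails, that is, $\mathrm{time}_{g(\sigma)}(x_{n+1})>B_n$. For $x_{n+1}\le x\le x_{n+2}$ we obtain
$$\mathrm{time}_{g(\sigma)}(x)\ge\mathrm{time}_{g(\sigma)}(x_{n+1})>B_n\ge b(x).$$
These intervals cover almost all $x$. □

By [11, Theorem 2], learners $g$ of both kinds exist. The target in Theorem 2 has to depend on $b$, since $\mathrm{time}_e$ is computable whenever $W_e$ is decidable.

Next we characterize the classes that can be learned cautiously with polynomial conjectures. The characterization follows Angluin's tell-tales [1] and the work of Lange and Zeugmann on set-driven learning of indexed families [18].

A *polynomial family* is a sequence of sets $(H_i)_{i\in\mathbb N}$ for which one algorithm decides whether $x\in H_i$, in time polynomial in $x$ for each fixed $i$. It is *safe* for $\mathcal L$ if

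- **(S1)** every infinite $L\in\mathcal L$ equals some $H_i$, and
- **(S2)** there are no $i$ and $L\in\mathcal L$ with $H_i\cap[i]\subseteq L\subsetneq H_i$.

For any sequence of sets $(H_i)$, say that $D$ *matches* $i$ if $H_i\cap[i]\subseteq D\subseteq H_i$. We use the following fact twice.

**(M)** If $D$ matches $i$ and $D\subseteq D'\subseteq H_i$, then $D'$ matches $i$, and every $j\le i$ matched by $D'$ is matched by $D$.

The first part is immediate. For the second, note that $H_j\cap[j]\subseteq D'\cap[i]\subseteq H_i\cap[i]\subseteq D\subseteq D'\subseteq H_j$.

**Theorem 3.** *The following are equivalent.*

*(a) $\mathcal L\in\mathrm P_{\mathbf G}(\mathbf{Caut_{Tar}})$.*

*(b) $\mathcal L$ has a safe polynomial family.*

*(c) $\mathcal L\in\mathrm U(\mathbf{ConsSemConv})$.*

*Consequently, $\mathrm U(\delta)$ and $\mathrm P_\beta(\delta)$ are one and the same collection $\mathbf C$ for all cautious restrictions $\delta$ and all three modes $\beta$.*

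*Proof.* (a)⇒(b). Let $g$ be a learner as in (a). Let $(\sigma_i,k_i)_{i\in\mathbb N}$ be a computable list in which each pair of a finite sequence and a number occurs infinitely often. If $g(\sigma_i)$ halts within $i$ steps, consider
$$Y=\{x\mid x\in W_{g(\sigma_i)}^{(x+2)^{k_i}}\},$$
and put $H_i=Y$ provided that $\mathrm{content}(\sigma_i)\subseteq Y\cap[i]$. In all other cases put $H_i=\emptyset$. This is a polynomial family.

Condition (S1) holds because $g$ outputs a correct polynomial program on some sequence from each target. If $H_i\cap[i]\subseteq L\subsetneq H_i$, then $H_i\neq\emptyset$, so $\mathrm{content}(\sigma_i)\subseteq L\subsetneq W_{g(\sigma_i)}$. For $L\in\mathcal L$ this contradicts target-cautiousness, which proves (S2).

(b)⇒(c). The program $h(D)$ tests $i=0,\dots,\|D\|$ in turn until $D$ matches $i$, and then lists $H_i$. If there is no match, it enumerates $D$. The learner only inserts $D$ into a fixed program, so it runs in polynomial time. It is clearly consistent.

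Let $D\subseteq D'\subseteq W_{h(D)}$. If $h(D)$ finds no match, then $D'=D$. Otherwise $h(D')$ finds the same match by (M). So $h$ is semantically conservative.

For finite $L\in\mathcal L$, (S2) gives $W_{h(L)}=L$, and **UPoly** is immediate. For infinite $L\in\mathcal L$, let $i$ be least with $H_i=L$. By (S2), each $j<i$ satisfies $H_j\cap[j]\not\subseteq L$ or $L\not\subseteq H_j$. Hence, on every text for $L$, almost all conjectures select $i$. They use only the tests for $H_0,\dots,H_i$. One polynomial in $x+\|D\|$ therefore bounds $\mathrm{time}_{h(D)}(x)$ for all of them.

The implication (c)⇒(a) and the last statement follow from Section 2.2. □

The next two separations use standard examples.

**Lemma 4.** *We have $\mathbf C\cap\mathrm U(\mathbf{Mon})\not\subseteq\mathrm P_{\mathbf G}(\mathbf{SMon})$ and $\mathbf C\not\subseteq\mathrm P_{\mathbf G}(\mathbf{Mon})$.*

*Proof.* Let $A_n=\{0,2,\dots,2n\}\cup\{2n+1\}$. Let $\mathcal A$ consist of $2\mathbb N$ and all $A_n$, and let $\mathcal B$ contain in addition all $A_n\cup\{2n+2\}$. On data $D$, conjecture $2\mathbb N$ if $D\subseteq2\mathbb N$, and conjecture $A_n\cup D$ if $2n+1$ is the least odd element of $D$. This learner witnesses $\mathcal B\in\mathrm U(\mathbf{SemConv})$ and $\mathcal A\in\mathrm U(\mathbf{Mon})$.

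Any learner for $\mathcal A$ conjectures $2\mathbb N$ on some sequence of even numbers. For large $n$, this sequence has an extension over $A_n$ on which the learner conjectures $A_n$. This violates **SMon** on a text for $A_n$, and **Mon** on a text for $A_n\cup\{2n+2\}$. □

The forward enumeration of [11, Theorem 3] only adds elements to a conjecture, so it can be arranged to preserve speed.

**Theorem 5.** *For $\beta\in\{\mathbf{Sd},\mathbf{Psd}\}$ we have $\mathrm P_\beta(\mathbf{Mon})\subseteq\mathrm P_\beta(\mathbf{NU})$.*

*Proof.* Let $h$ witness $\mathcal L\in\mathrm P_{\mathbf{Psd}}(\mathbf{Mon})$. Call a set $X\supseteq D$ *closed for $(D,t)$* if $W_{h(E,s)}\subseteq X$ for all finite $E$ with $D\subseteq E\subseteq X$ and all $s\ge t+|E|$. The least such set $X(D,t)$ is uniformly enumerable. The program $h'(D,t)$ enumerates it and runs $h(D,t+|D|)$ in parallel, which adds no further elements. If $h$ ignores its counter, then $h'$ can ignore it too, so this covers **Sd**.

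Let $L\in\mathcal L$, and let $\sigma$ be a fast locking sequence for $L$. If $\mathrm{content}(\sigma)\subseteq D\subseteq L$ and $t\ge|\sigma|$, then $L$ is closed for $(D,t)$, and $h(D,t+|D|)$ is a polynomial program for $L$. So $h'(D,t)$ is one as well.

For **NU**, let $X(D,t)=L$, $D\subseteq D'\subseteq L$ and $t\le t'$. Put $X'=X(D',t')$. Since $L$ is closed for $(D',t')$, we have $X'\subseteq L$. Take any finite $E$ with $D\subseteq E\subseteq X'$ and any $s\ge t+|E|$. Then $W_{h(E,s)}\subseteq L$. For large $s'$, monotonicity gives
$$W_{h(E,s)}\subseteq W_{h(E\cup D',s')}\subseteq X'.$$
So $X'$ is closed for $(D,t)$, and $X'=L$. □

## 4 Partially Set-Driven and Gold-Style Maps

In each separation of Section 3, the successful learner is set-driven and the failing learners are Gold-style. These separations therefore hold in every mode. Only the Gold-style version of Theorem 5 is missing.

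Without time bounds this is [11, Theorem 5]. We use a form of the backward search from that proof. We combine it with the search for locking sequences in [10,11], which is credited there to Sanjay Jain. The combination does not require a strongly locking learner.

**Theorem 6.** *We have $\mathrm P_{\mathbf G}(\mathbf{Mon})\subseteq\mathrm P_{\mathbf G}(\mathbf{NU})$.*

*Proof.* Let $h$ witness $\mathcal L\in\mathrm P_{\mathbf G}(\mathbf{Mon})$. We define $h'(T[n])$ by recursion on $n$. A pair $(x,\rho)$ *passes test $n$* if $x\in W_{h(\rho\tau)}$ for all $\tau\in(D_n)_\#^{\le n}$. A pair $(x,\rho_j)$ is *$n$-derivable from* a set $X$ if

1. $\rho_j\in X_\#^*$ and the pair passes test $n$, and
2. for each $i<j$ with $\rho_i\in(D_n)_\#^*$, there is $\tau\in X_\#^*$ with $x\in W_{h(\rho_i\tau)}$.

Call $X$ *$n$-closed* if it contains the first component of every pair $n$-derivable from $X$. Derivability is preserved when $X$ grows, and it becomes harder when $n$ grows. In particular, an $n$-closed set is $(n+1)$-closed.

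We enumerate a list $E_n$ of pairs. Let $X_n$ consist of $D_n$ and the first components in $E_n$. Two processes run in parallel and append to $E_n$.

- The first appends every pair that is $n$-derivable from the part of $X_n$ obtained so far.
- The second, for $n>0$, copies $E_{n-1}$ in order. Before copying a pair, it waits until the pair is seen to pass test $n$.

Then $X_n$ is $n$-closed, and all pairs in $E_n$ pass test $n$. By induction on $n$, the sequence in each pair of $E_n$ uses only numbers from $D_n$ and first components of earlier pairs.

The program $h'(T[n])$ enumerates $X_n$. In parallel it runs the finitely many programs $h(\rho_i\tau)$ with $i\le n$ and $\tau\in(D_n)_\#^{\le n}$. It enumerates $x$ as soon as these runs show that some $(x,\rho_j)$ with $j\le n$ is $n$-derivable from $D_n$. This shortcut yields only elements of $X_n$.

Now let $T$ be a text for $L\in\mathcal L$.

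*If $X_n=L$, then $X_{n+1}=L$.* Every pair $(x,\rho)$ in $E_n$ has $\rho\in L_\#^*$ and $x\in L\cap W_{h(\rho)}$. By monotonicity it passes test $n+1$. So all of $E_n$ is copied, and $L\subseteq X_{n+1}$. Since $L$ is $n$-closed, it is $(n+1)$-closed, and nothing outside $L$ is derived. This proves **NU**.

*Some $X_n$ equals $L$.* Let $\rho_k$ be a fast locking sequence for $L$. For each $i<k$ with $\rho_i\in L_\#^*$, choose $\tau_i\in L_\#^*$ such that $h(\rho_i\tau_i)$ is a polynomial program for $L$. Take $n_0\ge k$ such that $\rho_k$ and all these $\tau_i$ lie in $(D_{n_0})_\#^{\le n_0}$.

For $n\ge n_0$, the set $L$ is $n$-closed. Indeed, let $(x,\rho_j)$ be $n$-derivable from $L$. If $j\le k$, condition 1 gives $x\in L$. If $j>k$, condition 2 with $i=k$ gives $x\in L$. Furthermore, $(x,\rho_k)$ is $n$-derivable from $D_n$ for every $x\in L$, as witnessed by finitely many polynomial programs for $L$. So the shortcut enumerates all of $L$ in polynomial time.

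Suppose that $X_n\ne L$ for all $n\ge n_0$. Then each of these lists $E_n$ has a first pair $(x,\rho)$ with $x\notin L$, and this pair has $\rho\in L_\#^*$. For $n>n_0$ the pair was not derived, since $L$ is $n$-closed. It was therefore copied, and it is the first such pair of $E_{n-1}$. Hence one fixed pair $(x,\rho)$ passes all tests $n\ge n_0$. This is impossible, because $W_{h(\rho\tau)}=L$ for some $\tau\in L_\#^*$.

Thus almost all conjectures of $h'$ on $T$ are polynomial programs for $L$. □

**Corollary 7.** *For each $\beta\in\{\mathbf{Sd},\mathbf{Psd},\mathbf G\}$, the collections $\mathrm P_\beta(\delta)$ are related exactly as in Figure 1(b).*

*Proof.* The inclusions follow from the definitions and Theorems 3, 5 and 6. Theorem 2 with $b(x)=2^x$ gives $\mathcal N\in\mathrm P_\beta(\mathbf T)\setminus\mathrm P_\beta(\mathbf{NU})$ and $\mathcal M\in\mathrm P_\beta(\mathbf{Mon})\setminus\mathbf C$. Lemma 4 gives the remaining separations. □

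## 5 Uniform Set-Driven Map

The fast learner of Theorem 2 uses initial waiting times that **UPoly** does not allow. Under uniform bounds, the cost of forward search turns out to be a question of proof complexity.

A *propositional proof system* is a polynomial-time function whose range is the set of tautologies [9]. It is *p-optimal* if the proofs of any other such system can be translated in polynomial time into its own proofs of the same tautologies. We rely on the following result.

**Theorem 8 (Chen and Flum [7,8]).** *A p-optimal propositional proof system exists if and only if some algorithm decides, given a nondeterministic Turing machine $M$ and a number $n$, whether $M$ accepts the empty input within $n$ steps, and does so in time polynomial in $n$ for each fixed $M$.*

The polynomial need not be computable from $M$. We may assume that machines have two choices per step, since each step can be replaced by a fixed number of binary steps.

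We first isolate what a forward search has to check. Let $h$ witness $\mathcal L\in\mathrm U(\mathbf T)$, and put
$$R_k(D)=\{x\mid x\in W_{h(D)}^{(x+\|D\|+2)^k}\}.$$
Let $(A_i,k_i)_{i\in\mathbb N}$ be a computable list in which each pair of a finite set and a number occurs infinitely often. The sets $K_i=R_{k_i}(A_i)$ form a polynomial family. A *refutation* of $i$ is a pair $(D,y)$, with $D$ finite, such that
$$K_i\cap[i]\subseteq D,\qquad D\cup\{y\}\subseteq K_i,\qquad y\notin R_{k_i}(D).$$
Its *size* is $\|D\cup\{y\}\|$. Since $h$ runs in polynomial time, a refutation of $i$ can be checked in time polynomial in its size. A suitable polynomial is computable from $i$.

**Lemma 9.** *Let $L\in\mathcal L$.*

*(i) We have $L=K_i$ for some $i$ that has no refutation.*

*(ii) If $K_i\cap[i]\subseteq L\subsetneq X\subseteq K_i$, then $i$ has a refutation $(D,y)$ with $D\cup\{y\}\subseteq X$.*

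*Proof.* Apply Lemma 1 with $Q_k$ the set of sequences whose content $D$ satisfies $W_{h(D)}=R_k(D)=L$. This yields $k$ and a finite $A\subseteq L$ such that
$$W_{h(D)}=R_k(D)=L\quad\text{for all finite }D\text{ with }A\subseteq D\subseteq L.\tag{2}$$
For (i), choose $i\ge\|A\|$ with $(A_i,k_i)=(A,k)$. For (ii), take $D=A\cup(K_i\cap[i])$ and any $y\in X\setminus L$. □

**Theorem 10.** *The following are equivalent.*

*(a) A p-optimal propositional proof system exists.*

*(b) $\mathrm U(\mathbf T)=\mathbf C$.*

*(c) $\mathrm U(\mathbf{Mon})\subseteq\mathbf C$.*

*Proof.* (a)⇒(b). We know that $\mathbf C\subseteq\mathrm U(\mathbf T)$. Let $\mathcal L\in\mathrm U(\mathbf T)$, with $(K_i)$ as above. From $i$ we compute a nondeterministic machine $M_i$ that guesses a pair and accepts if it refutes $i$. We also compute a non-decreasing polynomial $q_i$ such that a refutation of size $x$ gives an accepting run of at most $q_i(x)$ steps. Put
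$$H_i=\{x\in K_i\mid M_i\text{ does not accept within }q_i(\max\{x,i\})\text{ steps}\}.$$
By Theorem 8 this is a polynomial family. Lemma 9(i) gives (S1).

For (S2), suppose that $H_i\cap[i]\subseteq L\subsetneq H_i$ with $L\in\mathcal L$. As $H_i\ne\emptyset$, the machine $M_i$ does not accept within $q_i(i)$ steps. Hence $H_i\cap[i]=K_i\cap[i]$. By Lemma 9(ii) there is a refutation $(D,y)$ with $D\cup\{y\}\subseteq H_i$. Its size $x$ belongs to $H_i$, although $M_i$ accepts within $q_i(x)$ steps. This is a contradiction. So $\mathcal L\in\mathbf C$ by Theorem 3.

The implication (b)⇒(c) is immediate.

(c)⇒(a). Let $N_e$ be the nondeterministic machine with code $e$. A word $w\in\{0,1\}^m$ with $m\ge1$ is *accepting for $e$* if $N_e$ accepts the empty input within $m$ steps when its choices follow $w$. Let $n_e$ be the least length of such a word, or $\infty$ if there is none. Define
$$L_e=\{\langle e,y\rangle\mid y\in\mathbb N\},\qquad
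F_{e,w}=\{\langle e,y\rangle\mid y<m\}\cup\{\langle e,m+2j+w_j\rangle\mid j<m\}.$$
The set $F_{e,w}$ has $2m$ elements and determines $w$. Let
$$\mathcal K=\{L_e\mid n_e=\infty\}\cup\{F_{e,w}\mid w\text{ is accepting for }e\text{ and }|w|=n_e\}.$$

Consider the following learner. If $D$ is a non-empty subset of some $L_e$ and is not of the form $F_{e,w}$ with $w$ accepting, it outputs a fixed polynomial program for $L_e$. Otherwise it outputs a program for $D$. This learner runs in polynomial time. On texts for $L_e\in\mathcal K$ it conjectures $L_e$ from the first datum on. For $F_{e,w}\in\mathcal K$, proper subsets are too small to code an accepting word. So from the first datum on it conjectures $L_e\supseteq F_{e,w}$ until all data have appeared, and then $F_{e,w}$. Thus $\mathcal K\in\mathrm U(\mathbf{Mon})$.

By (c) and Theorem 3, $\mathcal K$ has a safe polynomial family $(H_i)$. Given $e$ and $n\ge1$, we decide whether $n_e\le n$ in rounds $i=0,1,2,\dots$. Round $i$ is as follows.

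1. Test all words of length at most $i$. If one is accepting, then $n_e$ is known, and we answer accordingly.
2. Otherwise, if $H_i\cap[i]\subseteq L_e$ and $\langle e,y\rangle\in H_i$ for all $y<3n$, answer "no".

Suppose an answer in item 2 were wrong. Then $i<n_e\le n$. Let $w$ be accepting of length $n_e$. Every $\langle e,y\rangle\le i$ has $y<n_e$, so $H_i\cap[i]\subseteq F_{e,w}$. Also, $F_{e,w}$ consists of $2n_e$ of the $3n$ numbers $\langle e,y\rangle$ with $y<3n$, so $F_{e,w}\subsetneq H_i$. This contradicts (S2).

If $n_e<\infty$, the algorithm stops by round $n_e$. If $n_e=\infty$, then (S1) provides an $i$ with $H_i=L_e$, and it stops by that round. For fixed $e$, the number of rounds is therefore bounded, and each round takes time polynomial in $n$. Theorem 8 gives (a). □

Without assumption (a), one can let $H_i$ consist of those $x\in K_i$ for which $i$ has no refutation of size at most $\max\{x,i\}$, and test this exhaustively. The same proofs then give a consistent, semantically conservative learner whose conjectures eventually take time $2^{O(x+\|D\|)}$. So the slowdown of Theorem 2 cannot occur for classes in $\mathrm U(\mathbf T)$.

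It remains to place **NU**. Here a conjecture need not wait for the search, because it can be spoiled afterwards. This is the *poisoning* technique of [5,16].

**Theorem 11.** *We have $\mathrm U(\mathbf T)=\mathrm U(\mathbf{NU})$.*

*Proof.* Let $h$ witness $\mathcal L\in\mathrm U(\mathbf T)$, with $(K_i)$ as above. If $\mathbb N\notin\mathcal L$, put $Z=\mathbb N$. Otherwise let $Z$ be the set $A$ from (2) for the target $\mathbb N$. In both cases $Z\cup F\notin\mathcal L$ for every finite $F$.

For each $i$, fix uniformly an exhaustive search for a refutation. Call $i\le\|D\|$ *eligible for $D$* if $D$ matches $i$ with respect to $(K_i)$ and this search does not succeed within $\|D\|$ steps. The program $h'(D)$ acts as follows.

1. Enumerate $D$. Wait until $h(D)$ enumerates a number outside $D$.
2. Find the least eligible $i$, and stop if there is none.
3. List $K_i$ while searching for a refutation of $i$. If one is found, stop listing $K_i$ and list $Z$ instead.

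For finite $L\in\mathcal L$, the program $h'(L)$ waits forever, so it is correct.

Let $L\in\mathcal L$ be infinite. Let $i$ be least such that $K_i=L$ and $i$ has no refutation. On a text for $L$, every $j<i$ with a refutation eventually remains ineligible. Every other $j<i$ has $K_j\ne L$, so Lemma 9(ii) gives $K_j\cap[j]\not\subseteq L$ or $L\not\subseteq K_j$. Such a $j$ eventually remains unmatched. Hence, for almost all data sets $D$ on the text, (2) applies and $i$ is the least eligible index. Then $W_{h'(D)}=L$.

To bound the time for these $D$, fix $x$. If $L\cap[x]\subseteq D$, enumerating $D$ suffices. Otherwise, by (2), the wait ends within $(x+\|D\|+2)^k$ simulated steps. The remaining work involves only indices up to $i$. So **UPoly** holds.

For **NU**, let $W_{h'(D)}=L\in\mathcal L$, and let $D'$ be finite with $D\subseteq D'\subseteq L$. The case $D'=L$ was treated above, so assume $D'\ne L$. Then $h'(D)$ reached item 3 with some $i$. By the choice of $Z$, this $i$ has no refutation, and $K_i=L$. Since $(D',y)$ is not a refutation for any $y\in L\setminus D'$, the wait of $h'(D')$ ends. The index $i$ is eligible for $D'$. By (M) and $\|D\|\le\|D'\|$, any smaller index eligible for $D'$ would be eligible for $D$. Thus $h'(D')$ also selects $i$ and enumerates $L$. □

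Theorems 3, 10 and 11 and Lemma 4 determine the uniform set-driven map. It is Figure 1(a) if a p-optimal propositional proof system exists, and Figure 1(c) otherwise.

## References

1. Angluin, D.: Inductive inference of formal languages from positive data. Information and Control **45**, 117–135 (1980)
2. Baliga, G., Case, J., Merkle, W., Stephan, F., Wiehagen, R.: When unlearning helps. Information and Computation **206**, 694–709 (2008)
3. Blum, L., Blum, M.: Toward a mathematical theory of inductive inference. Information and Control **28**, 125–155 (1975)
4. Carlucci, L., Case, J., Jain, S., Stephan, F.: Non-U-shaped vacillatory and team learning. J. Comput. Syst. Sci. **74**, 409–430 (2008)
5. Case, J., Kötzing, T.: Strongly non-U-shaped language learning results by general techniques. Information and Computation **251**, 1–15 (2016)
6. Case, J., Chen, K.J., Jain, S., Merkle, W., Royer, J.S.: Generality's price: Inescapable deficiencies in machine-learned programs. Annals of Pure and Applied Logic **139**, 303–326 (2006)
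7. Chen, Y., Flum, J.: On p-optimal proof systems and logics for PTIME. In: International Colloquium on Automata, Languages and Programming (ICALP) (2010)
8. Chen, Y., Flum, J.: From almost optimal algorithms to logics for complexity classes via listings and a halting problem. J. ACM **59**(4), Article 17 (2012)
9. Cook, S.A., Reckhow, R.A.: The relative efficiency of propositional proof systems. J. Symbolic Logic **44**, 36–50 (1979)
10. Doskoč, V., Kötzing, T.: Cautious limit learning. In: Algorithmic Learning Theory (ALT). pp. 251–276 (2020)
11. Doskoč, V., Kötzing, T.: Maps of restrictions for behaviourally correct learning. In: Computability in Europe (CiE) (2022)
12. Egidy, F.: The SPARSE-relativization framework and applications to optimal proof systems. arXiv:2602.02294 (2026)
13. Fulk, M.A., Jain, S., Osherson, D.N.: Open problems in "Systems that learn". J. Comput. Syst. Sci. **49**, 589–604 (1994)
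14. Gold, E.M.: Language identification in the limit. Information and Control **10**, 447–474 (1967)
15. Kinber, E.B., Stephan, F.: Language learning from texts: Mindchanges, limited memory, and monotonicity. Information and Computation **123**, 224–241 (1995)
16. Kötzing, T., Palenta, R.: A map of update constraints in inductive inference. Theoretical Computer Science **650**, 4–24 (2016)
17. Krajíček, J., Pudlák, P.: Propositional proof systems, the consistency of first order theories and the complexity of computations. J. Symbolic Logic **54**, 1063–1079 (1989)
18. Lange, S., Zeugmann, T.: Set-driven and rearrangement-independent learning of recursive languages. Mathematical Systems Theory **29**, 599–634 (1996)
19. Pitt, L.: Inductive inference, DFAs, and computational complexity. In: Analogical and Inductive Inference (AII). pp. 18–44 (1989)
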